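# The Price of Unbiased Gradient Estimates for Meta Reinforcement Learning in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang (2021) introduced the biased *linearized score function* (LSF) estimate to reduce the variance of gradients of the $N$-sample meta reinforcement learning (meta-RL) objective, and left the optimal dependence on the parameter dimension $D$ open. We determine this dependence, up to universal constants, for Gaussian policies $\mathcal N(\theta,I_D)$ and arbitrary bounded returns. For a unit inner step and estimates that use two batches of $O(N)$ rollouts, we show the following. (1) The least worst-case variance of an unbiased estimate is $\Theta(D/N+\min\{D,D^2/N^2\})$, and LSF never improves on this order. (2) A bias of $e^{-\sqrt N}$ reduces the variance to $O(D/N+\min\{D,D^2/N^3\})$. At $N=\sqrt D$ this beats every unbiased estimate by a factor of order $\sqrt D$. (3) This variance is optimal, even if a small constant bias and fully adaptive rollouts are allowed. (4) When inner and outer returns may differ, we obtain the whole trade-off: bias $\delta$ costs an additional variance $\Theta\big(D\min\{N^2,D,\log^2(1/\delta)\}/N^2\big)$.

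## 1 Introduction

Gradient-based meta-RL looks for a policy that performs well after one policy gradient (PG) step on a new task (Finn et al., 2017). If the step is computed from $N$ rollouts, the gradient of the resulting objective contains a sum of $N$ score functions. Tang (2021) showed that the usual unbiased score function (SF) estimate therefore has variance of order $N$. That paper replaced the sum by a linearized average, observed that practical implementations do essentially the same, and suggested that bias is necessary in practice.

**Motivation.** This argument compares two particular estimates and treats $D$ as a constant. In applications $N$ is a few dozen and $D$ is far larger. To know what bias can achieve there, one has to compare the best biased estimate with the best unbiased estimate, as functions of both $N$ and $D$.

**Our focus.** We study the Gaussian policy of the toy examples in Tang (2021), now in dimension $D$. We assume only that returns are bounded. This model includes exploration in parameter space, for any MDP and any policy architecture.

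**Summary of this work.**

- **Optimal unbiased estimates.** We construct unbiased estimates whose worst-case variance is never of larger order than that of LSF, and prove a matching lower bound (see Sec 4).
- **Variance reduction with exponentially small bias.** We propose the *filtered score function* (FSF) estimate. For $\sqrt D\le N\le D$ its variance is $O(D/N)$, like that of an ordinary $N$-sample PG estimate (see Sec 5.1).
- **Limits of biased estimates.** We prove matching lower bounds, which show how the variance depends on the permitted bias (see Sec 5.2).
- **Performance guarantee.** Gradient ascent with these estimates has an error floor that is exponentially small in $\sqrt N$ (see Sec 7).

## 2 Background

We write $|\cdot|$ for the Euclidean norm and $\mathbb V[X]=\mathbb E|X-\mathbb EX|^2$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. All proofs are in Appendix B.

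### 2.1 Tasks and Gaussian Policies

A *task* $g$ is a Markov kernel from $\mathbb R^D$ to $[-1,1]$. A rollout at the action $a$ gives a fresh return $R\sim g(\cdot|a)$, with mean $r(a)$. The policy is $\pi_\theta=\mathcal N(\theta,I_D)$ and its value is $V(\theta)=\mathbb E\,r(\theta+z)$. The letters $z$ and $w$, with any indices, denote standard Gaussian vectors.

The action may be the weight vector of a policy network, drawn once per episode as in evolution strategies (Salimans et al., 2017; Song et al., 2019). Then $R$ is the return of the whole episode.

### 2.2 Meta Reinforcement Learning

Fix an inner step size $\eta\in(0,1]$ and let $\epsilon=\eta/N$. Let $R_i$ be the return at $\theta+z_i$, and put $\beta_i=\epsilon R_i$. The $N$-sample objective is
$$F_N(\theta)=\mathbb E\,V(\theta_N'),\qquad \theta_N'=\theta+\sum_{i=1}^N\beta_iz_i .$$
With $\bar R=\frac1N\sum_iR_i$, differentiation under the integral gives
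$$J_N:=\nabla F_N(\theta)=\underbrace{\mathbb E\Big[V(\theta_N')\sum_{i=1}^Nz_i\Big]}_{J^{(i)}}+\underbrace{\mathbb E\big[(1-\eta\bar R)\nabla V(\theta_N')\big]}_{J^{(ii)}}.\tag{1}$$

A *generalized task* is a pair of kernels. The inner kernel generates the $R_i$ and the outer kernel defines $V$. This is still a generalized additive Monte-Carlo objective in the sense of Tang (2021). It arises when adaptation and evaluation use different rewards (Al-Shedivat et al., 2017; Feng et al., 2022). A task is the special case of two equal kernels.

### 2.3 Gradient Estimates

An *estimate* $\hat J$ is any randomized procedure of the following form.

1. Draw at most $3N$ independent inner rollouts from $\pi_\theta$.
2. Choose at most $3N$ outer actions as an arbitrary randomized function of these data, and observe their returns.
3. Output a vector in $\mathbb R^D$.

For a generalized task, step 1 uses the inner kernel and step 2 the outer kernel. The bias is $|\mathbb E\hat J-J_N|$.

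Let $\mathsf V(\delta)$ be the infimum of $\sup_g\mathbb V[\hat J]$ over estimates with bias at most $\delta$ on every task. Define $\mathsf V_{\rm gen}(\delta)$ in the same way with generalized tasks. Then $\mathsf V\le\mathsf V_{\rm gen}$, and by translation neither depends on $\theta$.

**SF and LSF estimates.** Let $Y_j$ be the return at $\theta'_N+w_j$, for $j\le M\le 3N$. Put $\bar Y=\frac1M\sum_jY_j$ and $\hat\nabla=\frac1M\sum_jY_jw_j$. The estimates studied by Tang (2021) are
$$\hat J_{\rm SF}=\bar Y\sum_{i=1}^Nz_i+(1-\eta\bar R)\hat\nabla,\qquad \hat J_{\rm LSF}=\Big(I+\sum_{i=1}^N\beta_i(z_iz_i^T-I)\Big)\hat\nabla .$$

## 3 The Bias–Variance Trade-off in Dimension $D$

Call the task whose return is a uniform random sign at every action the *fair-coin task*.

**Lemma 3.1.** On the task $R\equiv1$, $\mathbb V[\hat J_{\rm SF}]\ge ND$. On the fair-coin task,
$$\mathbb V[\hat J_{\rm LSF}]=\frac DM\Big(1+\frac{\eta^2(D+1)}N\Big).$$

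The variance of LSF is quadratic in $D$ because a noisy Hessian multiplies a noisy gradient. To state the best possible variance, define
$$\kappa=\min\Big\{N,\frac{\eta^4D}{N^2}\Big\},\qquad \nu(\delta)=\min\Big\{N,\ \frac{\eta^2D}{N},\ \frac{\eta^2\log^2(1/\delta)}{N}\Big\},$$
with $\log(1/0)=\infty$. Note that $\kappa\le\nu(0)$.

**Theorem 3.2.** Let $\delta_0=1/25$. For all $N,D\ge1$ and $\eta\in(0,1]$:

**(a)** $\mathsf V(0)\asymp\frac DN\big(1+\nu(0)\big)$.

**(b)** $\mathsf V(\delta)\asymp\frac DN(1+\kappa)$ for all $\delta_0e^{-\sqrt N}\le\delta\le\delta_0$.

**(c)** $\mathsf V_{\rm gen}(\delta)\asymp\frac DN\big(1+\kappa+\nu(\delta)\big)$ for all $0\le\delta\le\delta_0$.

For $\eta=1$, the worst-case variances have the following orders.

| Regime | SF (at least) | LSF (at least) | Best unbiased | Best with bias as in (b) |
|---|---|---|---|---|
| $N\le D^{1/3}$ | $ND$ | $D^2/N^2$ | $D$ | $D$ |
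| $D^{1/3}\le N\le D^{1/2}$ | $ND$ | $D^2/N^2$ | $D$ | $D^2/N^3$ |
| $D^{1/2}\le N\le D$ | $ND$ | $D^2/N^2$ | $D^2/N^2$ | $D/N$ |
| $N\ge D$ | $ND$ | $D/N$ | $D/N$ | $D/N$ |

Small bias thus improves the order of the variance exactly when $D^{1/3}\ll N\ll D$. It gives no improvement when $D$ is fixed and $N$ grows.

## 4 Unbiased Gradient Estimates

### 4.1 Two Unbiased Estimates

We always estimate $J^{(ii)}$ by $\hat J^{(ii)}=(1-\eta\bar R)\hat\nabla$ with $M=N$. This is unbiased and has variance $O(D/N)$. The difficulty is in $J^{(i)}$.

**Resampled estimate.** Draw $N$ pairs of inner rollouts $(z_i^\pm,R_i^\pm)$. For each $j\le N$, draw a uniform $\sigma_j\in\{\pm1\}^N$, which selects one rollout from each pair. Perform the inner update with the selected rollouts, and let $Y_j$ be the return of one rollout of the updated policy. Set
$$\hat J^{(i)}_{\rm RS}=\frac1N\sum_{j=1}^NY_j\sum_{i=1}^N\sigma_{ji}(z_i^+-z_i^-).$$

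**Leave-one-out estimate.** Let $y=\theta+\sum_{i=1}^{N-1}\tilde\beta_i\tilde z_i$ be computed from a separate *pilot batch* of $N-1$ inner rollouts. By exchangeability and $\mathbb Ez_1=0$,
$$J^{(i)}=\mathbb E\,T(y),\qquad T(y):=N\,\mathbb E_{z_1,R_1}\big[z_1\big(V(y+\beta_1z_1)-V(y)\big)\big].\tag{2}$$
Draw $N$ further inner rollouts $(z_i,R_i)$, and let $Y_j$ be the return at $y+w_j$. Set
$$\hat J^{(i)}_{\rm LOO}=\frac1N\sum_{j=1}^NY_j\sum_{i=1}^N\Big(e^{\beta_i\langle z_i,w_j\rangle-\beta_i^2|z_i|^2/2}-1\Big)z_i .$$

**Proposition 4.1.** On every generalized task, $\hat J_{\rm RS}^{(i)}+\hat J^{(ii)}$ is unbiased with variance $\lesssim D+N$. If $\epsilon^2D\le1/16$, then $\hat J_{\rm LOO}^{(i)}+\hat J^{(ii)}$ is unbiased with variance $\lesssim D/N+\eta^2D^2/N^2$. Consequently $\mathsf V_{\rm gen}(0)\lesssim\frac DN(1+\nu(0))$.

### 4.2 Lower Bound for Unbiased Estimates

**Proposition 4.2.** Suppose $\nu(0)$ exceeds a sufficiently large universal constant. Every estimate that is unbiased on all tasks has variance $\gtrsim\frac DN\nu(0)$ on the fair-coin task.

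The proof starts from the fact that an inner action and the outer action have correlation about $\pm\epsilon$ in each coordinate. An unbiased estimate must reproduce the effect of this correlation on a rapidly oscillating function of the two actions. This forces its variance up.

## 5 Filtered Score Function Gradient Estimate

### 5.1 The Estimate

**Derivation of the estimate.** By (2), we need the increments $V(y+\beta_iz_i)-V(y)$. They are small compared with the noise in a return. We would like to amplify them by taking longer steps along the $z_i$, and there are three obstacles.

- A longer step increases the norm of the action, to which $r$ may be very sensitive. We therefore reduce the fresh exploration noise so that the total variance stays fixed.
- The response is nonlinear in the step length. We choose the length at random, with signed weights that reproduce the true increment for all polynomials of degree at most $k$.
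- Measuring each increment separately wastes rollouts. We perturb along all $N$ directions in every outer rollout.

Let $k$ be an integer with $4\sqrt N\le k\le1/\epsilon$. Fix a real, even Schwartz function $\chi$ with $\int\chi(\phi)e^{\mathrm is\phi}d\phi=1$ for $|s|\le1$, and let $\chi_k(\phi)=k\chi(k\phi)$. For $|\beta|\le\epsilon$ define
$$t(\phi)=\tfrac12\sin\phi,\qquad f_\beta(\phi)=\chi_k(\phi-\arcsin2\beta)-\chi_k(\phi),\qquad p(\phi)=\frac{3k}{2(1+k|\phi|)^4}.$$
The function $p$ is a probability density on $\mathbb R$ with second moment $k^{-2}$.

**Lemma 5.1.** We have $|f_\beta|\lesssim\epsilon k\,p$ and $\int f_\beta=0$. The error $\int t^jf_\beta-\beta^j$ is zero for $1\le j\le k$, and has absolute value $\lesssim\epsilon k2^{-j}$ for $j>k$.

Let $\omega_u$ denote the density of $\mathcal N(0,(1+u)I_D)$ with respect to $\mathcal N(0,I_D)$.

> **Algorithm 1: FSF estimate**
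>
> **Inner sampling.** Compute $y$ from a pilot batch. Draw $N$ further inner rollouts $(z_i,R_i)$.
>
> **Outer sampling.** Repeat the following independently for $j=1,\dots,N$.
>
> 1. Draw $\phi_1,\dots,\phi_N\sim p$ i.i.d. Let $I_i=\mathbf 1\{\sum_{l<i}t(\phi_l)^2\le\frac14\}$ and $q_i=\mathbb P(I_i=1)$.
> 2. Let $t_i=I_i\,t(\phi_i)$ and $s=(1-\sum_it_i^2)^{1/2}$. Observe the return $Y$ at $y+\sum_it_iz_i+sw$.
> 3. Set $h_i=\dfrac{I_i\,f_{\beta_i}(\phi_i)}{q_i\,p(\phi_i)}$ and $U_j=Y\sum_ih_i\,\omega_{\beta_i^2/s^2}(w)\,z_i$.
>
> **Scale correction.** Observe the return $Y_0$ at $y+w_0$. Set $U_0=Y_0\sum_i\big(\omega_{\beta_i^2}(w_0)-1\big)z_i$.
>
> **Output** $\hat J_{\rm FSF}=U_0+\frac1N\sum_{j=1}^NU_j+\hat J^{(ii)}$.

The constants $q_i$ depend only on $i$ and $k$. Markov's inequality gives $q_i\ge1-N/k^2\ge\frac12$, and the indicators ensure $s^2\ge\frac12$. Including $\hat J^{(ii)}$, the algorithm uses $2N-1$ inner and $2N+1$ outer rollouts.

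**Properties of the estimate.** The bias decays exponentially in $k$, while the variance grows only quadratically.

**Proposition 5.2.** Suppose $N\le D$, $\eta^4D\le N^3$ and $4\sqrt N\le k\le1/\epsilon$. On every generalized task,
$$|\mathbb E\hat J_{\rm FSF}-J_N|\lesssim k^22^{-k},\qquad \mathbb V[\hat J_{\rm FSF}]\lesssim\frac DN\Big(1+\kappa+\frac{\eta^2k^2}N\Big).$$

### 5.2 Lower Bounds for Biased Estimates

The first two terms of the variance bound cannot be improved, even outside the protocol of Sec 2.3.

**Proposition 5.3.** Consider any procedure that makes at most $n$ rollouts at adaptively chosen actions and has bias at most $\delta_0$ on every task. Its worst-case variance over tasks is $\gtrsim\frac Dn(1+\kappa)$.

The term $\kappa$ has a simple source. An inner rollout with return $\pm1$ adds about $\epsilon^2D$ to the squared norm of the outer action. If the return depends on that norm, as a control cost does, then the meta-gradient can be as large as $\sqrt\kappa$.

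The third term is necessary for generalized tasks.

**Proposition 5.4.** Let $0\le\delta\le\delta_0$, and suppose $\nu(\delta)$ exceeds a sufficiently large universal constant. Every estimate with bias at most $\delta$ on all generalized tasks has variance $\gtrsim\frac DN\nu(\delta)$ on the fair-coin task.

## 6 Discussion on prior work

**$N$-sample meta-RL objective.** The objective and its SF estimate appear in Al-Shedivat et al. (2017), Rothfuss et al. (2018) and Fallah et al. (2020). The closest work is Tang (2021). Its convergence theorem assumes bounded scores, so it neither contains nor conflicts with our Gaussian results.

**Bias of meta-gradients.** For the limit objective $N=\infty$, Feng et al. (2022) bound the plug-in bias by $O(N^{-1/2})$, and Beikmohammadi et al. (2026) by $O(1/N)$. He and Kasiviswanathan (2023) obtain higher polynomial orders by extrapolation, under additional smoothness. These results concern specific estimates. We know of no earlier matching bounds in $N$ and $D$ over a class of meta-gradient estimates.

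**Variance of Hessian estimates.** Rothfuss et al. (2018), Song et al. (2019) and Beikmohammadi et al. (2026) identify the Hessian estimate as a major source of variance. Song et al. avoid it by smoothing the meta-objective a second time, which changes the objective. Proposition 4.2 shows that for $\eta=1$ and $\sqrt D\le N\le D$, the variance $D^2/N^2$ is shared by all unbiased estimates of the form in Sec 2.3, whether or not they form a Hessian.

**Origins of the estimates.** Leave-one-out baselines for multi-sample objectives are due to Mnih and Rezende (2016). The resampled estimate adapts the sample-reuse estimate of Banzhaf values (Wang and Jia, 2023). Isolating low Hermite degrees by a signed mixture of noise operators, with weight $O(k)$ and error $2^{-k}$, is Pisier's (1980) argument for the Rademacher projection; see also Iyer et al. (2020). De, Mossel and Neeman (2019) use correlated Gaussian queries to estimate inner products of smoothed gradients with a dimension-free number of queries. FSF builds on these ideas. It uses a concentrated filter so that $N$ measurements share each rollout, and it handles steps that depend on the observed returns.

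**Origins of the lower bounds.** Proposition 5.3 uses an averaged Cramér–Rao inequality, as in Gill and Levit (1995). Propositions 4.2 and 5.4 use higher-order bounds in the spirit of Bhattacharyya (1946). The hard tasks and the test functionals are specific to this problem. Related results include the $\sqrt D$ threshold for quadratic functionals under passive sampling (Kong and Valiant, 2018), general bias–variance lower bounds (Derumigny and Schmidt-Hieber, 2020), and a second-moment barrier for unbiased nonadaptive Forrelation estimators (Wan et al., 2026).

## 7 Convergence Analysis

Let $F(\theta)$ be the average of $F_N(\theta)$ over any distribution of tasks. At each iteration, sample one task and update $\theta_{t+1}=\theta_t+\alpha\hat J$, where $\hat J$ attains the upper bound in Theorem 3.2(b) with $\delta=\delta_0e^{-\sqrt N}$.

**Corollary 7.1.** For any $\zeta\in(0,1]$ there is a learning rate $\alpha$ such that, after $T\lesssim(1+\kappa)^2(1+D/N)\,\zeta^{-4}$ iterations,
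$$\min_{t\le T}\mathbb E|\nabla F(\theta_t)|^2\le\zeta^2+e^{-2\sqrt N}.$$

For $\sqrt D\le N\le D$ this uses $O(D\zeta^{-4})$ rollouts in total. The same analysis gives this bound for ordinary PG ascent without meta-learning.

## 8 Conclusion

For Gaussian policies, bias does reduce variance, but the gain comes from high dimension and LSF does not realize it. When $N\asymp\sqrt D$ and $\eta=1$, an exponentially small bias improves on every unbiased two-batch estimate by a factor of order $\sqrt D$. Allowing a small constant bias gives nothing further.

The results have three limitations. The upper bounds do not cover policies with state-dependent scores. When the inner and outer kernels coincide, we have not determined $\mathsf V(\delta)$ for all $0<\delta<\delta_0e^{-\sqrt N}$, nor whether Proposition 4.2 extends to more than two batches. Finally, the lower bounds concern gradient estimates, and do not bound the complexity of all optimization algorithms.

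## Appendix A. Notation and Useful Inequalities

We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\|X\|_2=(\mathbb EX^2)^{1/2}$. We use the following standard facts.

**(A1) Bessel's inequality.** If $h_1,\dots,h_m$ are orthogonal in $L^2$, then $\sum_i\mathbb E[Yh_i]^2\le\|Y\|_2^2\max_i\|h_i\|_2^2$. In particular, $|\mathbb E[zY]|\le\|Y\|_2$.

**(A2) Hermite expansion.** Let $H_j(z)$ be the Hermite tensor of order $j$, so that $\mathbb E\langle A,H_j(z)\rangle^2=j!\|A\|_F^2$ for symmetric $A$. For $v\ge1$ let $V_v(y)=\mathbb E\,r(y+\sqrt v\,w)$. Then $\nabla^jV_v(y)=v^{-j/2}\mathbb E[r(y+\sqrt vw)H_j(w)]$, and so
$$\|\nabla^jV_v\|_F\le\sqrt{j!}.$$
We also have $\partial_vV_v=\frac12\Delta V_v$. Mehler's formula gives, for every $z$ and uniformly in $|t|\le\frac12$,
$$\Phi(t,v;z):=\mathbb E_w\,r\big(y+tz+\sqrt{v-t^2}\,w\big)=\sum_{j\ge0}t^j\psi_j(z;v),\qquad\psi_j(z;v)=\frac{\langle H_j(z),\nabla^jV_v(y)\rangle}{j!}.$$

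**(A3) Integration by parts.** For a smooth vector field $u$ such that $u$ and $\nabla u$ have polynomial growth,
$$\mathbb E\big(\langle z,u(z)\rangle-\operatorname{div}u(z)\big)^2\le\mathbb E|u|^2+\mathbb E\|\nabla u\|_F^2.$$
The Gaussian Poincaré inequality gives $\mathbb V[W(z)]\le\ell^2$ for every $\ell$-Lipschitz real function $W$.

**(A4) Random matrices.** A $D\times m$ matrix $Z$ with independent standard Gaussian or uniform sign entries satisfies $\mathbb E\|Z\|_{\rm op}^4\lesssim(D+m)^2$ (Vershynin, 2018, Theorem 4.4.5).

**(A5) Density ratios.** For $0\le u<1$, $\mathbb E(\omega_u(w)-1)^2=(1-u^2)^{-D/2}-1$. For a fixed vector $b$, $\mathbb E(e^{\langle b,w\rangle-|b|^2/2}-1)^2=e^{|b|^2}-1$.

## Appendix B. Proof

Throughout, $\rho=1+\eta^4D/N^2$, and $Z$ is the matrix with columns $z_1,\dots,z_N$.

### B.1 Proof of Lemma 3.1

If $R\equiv1$, then $\hat J_{\rm SF}=\sum_iz_i+(1-\eta)\frac1M\sum_jw_j$. The two terms are independent, and the first has variance $ND$.

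On the fair-coin task, $\hat\nabla\sim\mathcal N(0,I/M)$ is independent of the inner data. Hence
$$\mathbb V[\hat J_{\rm LSF}]=\frac1M\big(D+N\epsilon^2\,\mathbb E\|zz^T-I\|_F^2\big),$$
and $\mathbb E\|zz^T-I\|_F^2=D(D+1)$. ∎

### B.2 An increment bound

**Lemma B.1.** Let $G$ be smooth with $|\nabla G|\le1$ and $\|\nabla^2G\|_F\le1$. Let $\beta\in[-\epsilon,\epsilon]$ be a random variable that may depend on $z$. Let $m(z)$ be either $1$ or a coordinate of $z$. Then for every $y$,
$$N^2\,\mathbb E\big[m(z)^2\big(G(y+\beta z)-G(y)\big)^2\big]\lesssim\rho .$$

*Proof.* By Cauchy–Schwarz,
$$(G(y+\beta z)-G(y))^2\le\epsilon\int_{-\epsilon}^\epsilon\langle z,\nabla G(y+tz)\rangle^2dt.$$
Apply (A3) to $u(z)=m(z)\nabla G(y+tz)$. We have $\mathbb E|u|^2+\mathbb E\|\nabla u\|_F^2\lesssim1$. Also $\operatorname{div}u=\langle\nabla m,\nabla G\rangle+tm\,\Delta G$, with $|\Delta G|\le\sqrt D$. Thus $\mathbb E\langle z,u\rangle^2\lesssim1+\epsilon^2D$. Finally, $N^2\epsilon^2(1+\epsilon^2D)\le\rho$. ∎

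By (A2), the lemma applies, up to a constant, to $G=\langle A,\nabla^jV\rangle$ for $j\le2$ and $\|A\|_F=1$. Together with (A1), this shows that for every unit vector $e$,
$$\|\nabla^j\langle e,T\rangle\|_F\lesssim\sqrt\rho,\qquad j=0,1,2.\tag{3}$$

### B.3 Proof of Proposition 4.1

**Term (ii).** Given the inner data, $\hat J^{(ii)}$ has mean $(1-\eta\bar R)\nabla V(\theta_N')$ and variance at most $4D/N$. By (A2), this mean is an $O(1)$-Lipschitz function of $(\bar R,\theta_N')$, which has variance at most $(1+D)/N$. So $\hat J^{(ii)}$ is unbiased with variance $\lesssim D/N$. Since $\mathbb V[X+X']\le2\mathbb V[X]+2\mathbb V[X']$, it remains to treat term (i).

**Resampled estimate.** The sum $\sum_i\sigma_{ji}(z_i^+-z_i^-)$ equals the selected scores minus the unselected scores. Given $\sigma_j$, the unselected scores are centered and independent of $Y_j$. So the mean is $J^{(i)}$.

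Let $W$ be the matrix with columns $z_i^+-z_i^-$. Given the inner data, the estimate is an average of $N$ i.i.d. copies of $YW\sigma$. By (A1), $|\mathbb E[Y\sigma\mid\text{inner data}]|\le1$. Using (A4),
$$\mathbb E|\hat J_{\rm RS}^{(i)}|^2\le\mathbb E\|W\|_{\rm op}^2+\tfrac1N\mathbb E\|W\|_F^2\lesssim D+N .$$

**Leave-one-out estimate.** Given the inner data, the mean is $\sum_iz_i(V(y+\beta_iz_i)-V(y))$. So the estimate is unbiased by (2).

Given $y$, this sum has i.i.d. terms and mean $T(y)$. Its conditional variance is $\lesssim\rho D/N$ by Lemma B.1. By (3), $\mathbb V[T(y)]\lesssim\rho\,\mathbb V[y]\le\rho D/N$.

By (A5), the variance of the estimate given the inner data is at most
$$\tfrac1N\|Z\|_{\rm op}^2\sum_i\big(e^{\epsilon^2|z_i|^2}-1\big).$$
Since $\epsilon^2D\le\frac1{16}$, we have $\mathbb Ee^{4\epsilon^2|z|^2}=(1-8\epsilon^2)^{-D/2}\le2$. The inequality $e^x-1\le xe^x$ then gives $\|e^{\epsilon^2|z|^2}-1\|_2\lesssim\epsilon^2D$. By Cauchy–Schwarz and (A4), the display has expectation $\lesssim(D+N)\epsilon^2D$. The three contributions sum to $O(D/N+\eta^2D^2/N^2)$.

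**Conclusion.** If $\epsilon^2D\le\frac1{16}$, then $\nu(0)=\eta^2D/N$, and we use the leave-one-out estimate. Otherwise $\nu(0)\ge N/16$ and $N\le16D$, and we use the resampled estimate. ∎

### B.4 Proof of Lemma 5.1

We have $|\arcsin2\beta|\le\pi\epsilon\le\pi/k$. The mean value theorem and the decay of $\chi'$ give $|f_\beta(\phi)|\lesssim\epsilon k^2(1+k|\phi|)^{-4}$.

Convolution with $\chi_k$ fixes every trigonometric polynomial of degree at most $k$. So $\int t^jf_\beta=t(\arcsin2\beta)^j-t(0)^j$ for $0\le j\le k$. This equals $0$ for $j=0$ and $\beta^j$ for $1\le j\le k$.

For $j>k$, use $|t|\le\frac12$, $\int|f_\beta|\lesssim\epsilon k$ and $|\beta|^j\le\epsilon2^{1-j}$. ∎

### B.5 Proof of Proposition 5.2

The hypotheses give $\epsilon\le\frac14$, $\epsilon^4D\le1/N$ and $\kappa=\eta^4D/N^2$. Let $\hat T=U_0+\frac1N\sum_{j\ge1}U_j$. For a single repetition, write $\Omega_i=\omega_{\beta_i^2/s^2}(w)$.

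**Bias.** Fix $i$, and condition on $y$, $z_i$, $R_i$ and $\phi_1,\dots,\phi_N$. The weight $\Omega_i$ changes the variance of $sw$ from $s^2$ to $s^2+\beta_i^2$. The vectors $z_l$ with $l\ne i$ are independent standard Gaussians, and $h_i\Omega_i$ depends neither on them nor on their returns. The total noise around $y+t_iz_i$ therefore has variance
$$\sum_{l\ne i}t_l^2+s^2+\beta_i^2=v_i-t_i^2,\qquad v_i:=1+\beta_i^2 .$$
So $Y\Omega_i$ has conditional mean $\Phi(t_i,v_i;z_i)$. Since $I_i$ is independent of $\phi_i$,
$$\mathbb E[Yh_i\Omega_i\mid y,z_i,R_i]=\int f_{\beta_i}(\phi)\,\Phi(t(\phi),v_i;z_i)\,d\phi .$$

The coefficient of $z_i$ in $U_0$ has conditional mean $\Phi(0,v_i;z_i)-V(y)$. Also $V(y+\beta_iz_i)=\Phi(\beta_i,v_i;z_i)$. By (A2) and Lemma 5.1, all terms of degree at most $k$ cancel against those of $T(y)$:
$$\mathbb E[\hat T\mid y]-T(y)=N\,\mathbb E_{z_1,R_1}\Big[z_1\sum_{j>k}\Big(\int t^jf_{\beta_1}-\beta_1^j\Big)\psi_j(z_1;v_1)\Big].$$

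Because $v_1$ may depend on $z_1$, we bound $\psi_j$ uniformly in $v$. By (A2), $\|\psi_j(\cdot;v)\|_2\le1$ and
$$\|\partial_v\psi_j(\cdot;v)\|_2=\frac{\|\nabla^j\Delta V_v(y)\|_F}{2\sqrt{j!}}\le\frac{(j+2)\sqrt D}2 .$$
Integrating over $v$ and using $\epsilon^2\sqrt D\le1$ gives $\big\|\sup_{1\le v\le1+\epsilon^2}|\psi_j(\cdot;v)|\big\|_2\le j+2$. By (A1), Lemma 5.1 and (2), the bias is
$$\lesssim N\epsilon k\sum_{j>k}(j+2)2^{-j}\lesssim k^22^{-k}.$$

**Variance.** Condition on all inner data. Each $U_j$ with $j\ge1$ is an independent copy of $Zb$, where $b_i=Yh_i\Omega_i$. Lemma 5.1 gives $|h_i|\lesssim\epsilon k$. Since $\beta_i^2/s^2\le2\epsilon^2$, (A5) gives $\mathbb E(\Omega_i-1)^2\lesssim\epsilon^4D\le1/N$. Hence $\mathbb E|b|^2\lesssim N\epsilon^2k^2$.

The $h_i$ are martingale differences, because $I_i$ depends only on $\phi_1,\dots,\phi_{i-1}$ and $\int f_{\beta_i}=0$. They are therefore orthogonal. Applying (A1) to the first sum below and Cauchy–Schwarz to the second,
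$$|\mathbb Eb|^2\le2\sum_i\mathbb E[Yh_i]^2+2\sum_i\mathbb E[Yh_i(\Omega_i-1)]^2\lesssim\epsilon^2k^2 .$$
So the average of $N$ copies of $b$ has second moment $\lesssim\epsilon^2k^2$. Similarly, $U_0=Zb_0$ with $\mathbb E|b_0|^2\lesssim N\epsilon^4D$.

These bounds are uniform in the inner data. By (A4) and $N\le D$,
$$\mathbb E|\hat T|^2\lesssim D\big(\epsilon^2k^2+N\epsilon^4D\big)=\frac DN\Big(\frac{\eta^2k^2}N+\kappa\Big).$$
Adding $\hat J^{(ii)}$ completes the proof. ∎

### B.6 Proof of Proposition 5.3

Take $\theta=0$. Let $\sigma^2$ be the worst-case variance, which we may assume finite. For $b\in\mathbb R^D$ define the odd function
$$m_b(a)=\sin\langle b,a\rangle\cdot\mathbf 1\{|a|^2\le10^4D\}.$$
We use two families of tasks $(g_b)$. In each family the return takes at most three values. Each value has probability at least $\frac1{16}$, and this probability has gradient $O(\sqrt D)$ in $b$, uniformly in $a$.

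Let $b\sim\mathcal N(0,I/(16D))$, so that $\mathbb E|b|^2=\frac1{16}$ and $\mathbb E|b|^4\le\frac3{256}$. Set $\Lambda=\mathbb E_b\langle b,J_N(g_b)\rangle$.

**Information inequality.** Let $\mu(b)$ be the mean of $\hat J$ on $g_b$. Given the random seed, the returns have likelihood $\prod_{t\le n}g_b(R_t|a_t)$. This is bounded below and has bounded gradient, so we may differentiate under the expectation. The score $S$ is a sum of $n$ martingale differences, and $\mathbb E|S|^2\lesssim nD$. Hence
$$\operatorname{div}\mu=\mathbb E\langle\hat J-\mu,S\rangle\lesssim\sigma\sqrt{nD}.$$
Gaussian integration by parts in $b$ gives
$$\Lambda-\frac{\delta_0}4\le\mathbb E\langle b,\mu(b)\rangle=\frac{\mathbb E\operatorname{div}\mu(b)}{16D}\lesssim\sigma\sqrt{n/D}.\tag{4}$$

**First family.** Let $R=\pm1$ with mean $m_b(a)/2$. Negating all pairs $(z_i,R_i)$ preserves their law and fixes $\theta_N'$, while it negates $\sum_iz_i$ and $\bar R$. So (1) reduces to
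$$J_N=\mathbb E\nabla V(\theta_N')=\tfrac12\mathbb E[w\,m_b(\theta_N'+w)].$$
Without the indicator in $m_b$, this would equal $\frac12b\,e^{-|b|^2/2}\,\mathbb E\cos\langle b,\theta_N'\rangle$. Since $\mathbb E|\theta_N'+w|^2\le2D$, Markov's inequality and (A1) show that the indicator changes it by at most $\sqrt2/200$.

By Jensen's inequality, $\mathbb E\langle b,\theta_N'\rangle^2\le|b|^2$. Hence $e^{-|b|^2/2}\,\mathbb E\cos\langle b,\theta_N'\rangle\ge1-|b|^2$, and
$$\Lambda\ge\tfrac12\big(\tfrac1{16}-\tfrac3{256}\big)-\tfrac{\sqrt2}{800}\ge\tfrac1{50}.$$

**Second family.** For a phase $\phi_0$ chosen below, let
$$r(a)=\tfrac18\cos\big(\tau|a|^2/2-\phi_0\big),\qquad\tau=\tfrac14\min\big\{D^{-1/2},(\epsilon^2D\sqrt N)^{-1}\big\},\qquad Q_b=\tfrac12+\tfrac14m_b .$$
Let $R=\pm1$ with probabilities $(Q_b(a)\pm r(a))/2$, and $R=0$ otherwise. The mean return is $r$.

Since $r$ is even and $m_b$ is odd, $R_1z_1$ is zero with probability $\frac12$ and standard Gaussian otherwise. So $y\sim\mathcal N(0,\epsilon^2B\,I)$ given $B\sim{\rm Bin}(N-1,\frac12)$. The function $W(x)=\mathbb E\,V(y+\epsilon x)$ is even, is $\epsilon$-Lipschitz, and does not depend on $b$. By (2) and parity,
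$$J^{(i)}=N\,\mathbb E[z\,Q_b(z)(W(z)-W(0))]=\tfrac N4\,\mathbb E[z\,m_b(z)(W(z)-W(0))].$$

Let $\Lambda_0=N(\mathbb EW(z)-W(0))$. By (A1) and the Poincaré inequality, $J^{(i)}$ is within $\frac14$ of $\frac{\Lambda_0}4\mathbb E[z\,m_b(z)]$. Also $|J^{(ii)}|\le2$. The vector $\mathbb E[z\,m_b(z)]$ is within $\frac1{100}$ of $b\,e^{-|b|^2/2}$, so its inner product with $b$ has mean at least $\frac1{20}$. Therefore $\Lambda\ge\Lambda_0/80-1$ whenever $\Lambda_0\ge0$.

It remains to bound $\Lambda_0$. Let
$$\bar r(v)=\mathbb E\,r(\sqrt vz)=\tfrac18\operatorname{Re}\big[e^{-\mathrm i\phi_0}(1-\mathrm i\tau v)^{-D/2}\big].$$
Put $\tilde v=1+\epsilon^2(B+U)\in[1,2]$, with $U$ uniform on $[0,1]$ and independent of $B$. Then $\Lambda_0=N\epsilon^2\,\mathbb E\,\bar r'(\tilde v)$. For the best choice of $\phi_0$,
$$\Lambda_0=\frac{N\epsilon^2\tau D}{16}\,|\mathbb Ef(\tilde v)|,\qquad f(v)=(1-\mathrm i\tau v)^{-D/2-1}.$$
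On $[1,2]$ we have $|f|\ge e^{-\tau^2(D+2)}\ge\frac34$ and $|f'|\le2\tau D$. The standard deviation of $\tilde v$ is at most $\epsilon^2\sqrt N/2$. So $|\mathbb Ef(\tilde v)|\ge\frac34-\frac14$, which gives $\Lambda_0\ge\sqrt\kappa/128$.

**Conclusion.** The better of the two families has $\Lambda\ge\frac1{50}=\frac{\delta_0}2$ and $\Lambda\gtrsim\sqrt{1+\kappa}$. Now apply (4). ∎

### B.7 Common setup for Propositions 4.2 and 5.4

Take $\theta=0$ and $n=3N$. By adding unused rollouts, we may assume that the estimate makes exactly $n$ inner and $n$ outer rollouts. For Proposition 4.2, set $\delta=0$. Let
$$k=\tfrac12\min\{1/\epsilon,\sqrt D,\log(1/\delta)\},\qquad d=\lfloor D/2\rfloor .$$
Then $\eta k=\frac12\sqrt{N\nu(\delta)}$. Since $\nu(\delta)$ is large, we have $d\ge n$, $\epsilon d\ge1$ and $\sqrt N\le k\le\sqrt d$.

For an action $a$, let $u(a)\in\{\pm1\}^d$ be the signs of its first $d$ coordinates, and let $x(a)\in\{\pm1\}^d$ be the signs of the next $d$, with $\operatorname{sign}0=1$. Define
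$$K(a,a')=\sin\big(k\langle x(a),x(a')\rangle/d\big).$$

Write $\mathbb E_0$ for expectation under the fair-coin task, and $\xi_t$ for its returns. Consider kernels with returns $\pm1$ and means $r_{\rm in}$, $r_{\rm out}$. A change of measure gives
$$\mathbb E\hat J=\mathbb E_0\Big[\hat J\prod_{t\ \rm inner}\big(1+\xi_tr_{\rm in}(a_t)\big)\prod_{t\ \rm outer}\big(1+\xi_tr_{\rm out}(a_t)\big)\Big],\tag{5}$$
where the $a_t$ are the actions used by the estimate. In the same way,
$$F_N(\theta)=\mathbb E_0\Big[r_{\rm out}(A_0)\prod_{t=1}^N\big(1+\xi_tr_{\rm in}(A_t)\big)\Big],\tag{6}$$
where $A_t=\theta+z_t$ for $t\ge1$, and $A_0=\theta+\epsilon\sum_t\xi_tz_t+w$.

We will differentiate expressions like (6) using the following observation.

**(∗)** For $l\le d$, changing $\theta_l$ does not affect any $x(A_t)$. Given the signs $\xi$, the variable $u_l(A_t)$ is independent of all the $x(A_{t'})$, and its mean does not depend on $\xi$. At $\theta=0$, the $\theta_l$-derivative of this mean is $\gamma:=\sqrt{2/\pi}$ for $t\ge1$, and $\gamma/\sqrt{1+N\epsilon^2}$ for $t=0$.

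**Lemma B.2.** At $\theta=0$, let $\Gamma$ be the average of $\xi_1K(A_0,A_1)$ over $\xi_1$, with all other variables held fixed. Then $\mathbb E_0\Gamma\gtrsim\epsilon k$ and $\|\Gamma\|_2\lesssim\epsilon k$.

*Proof.* Write $A_0=\epsilon\xi_1z_1+X$. Here $X\sim\mathcal N(0,\varsigma^2I)$ is independent of $(z_1,\xi_1)$, and $\varsigma^2=1+(N-1)\epsilon^2\in[1,2]$. Call a coordinate $l$ of the second block *pivotal* if $|X_l|<\epsilon|z_{1l}|$. Coordinates are pivotal independently, with probability
$$p_\star=\tfrac2\pi\arctan(\epsilon/\varsigma)\in[\epsilon/3,2\epsilon/3].$$

The product of $\xi_1$ and the signs of $A_0$ and $A_1$ in such a coordinate is $1$ if the coordinate is pivotal, and is a fair sign otherwise. These products are independent with mean $p_\star$. Since the sine is odd,
$$\mathbb E_0\Gamma=\operatorname{Im}\big(\cos(k/d)+\mathrm ip_\star\sin(k/d)\big)^d .$$
The modulus of this power is at least $1-k^2/(2d)\ge\frac12$. Its argument is $d\arctan(p_\star\tan(k/d))\in[p_\star k/2,1]$. This proves the first claim.

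Next, $|\Gamma|$ is at most $k/d$ times the number of pivotal coordinates. Hence $\mathbb E_0\Gamma^2\le k^2(p_\star^2+p_\star/d)\lesssim\epsilon^2k^2$, using $\epsilon d\ge1$. ∎

We may assume that $\hat J$ has finite variance on the fair-coin task. In both proofs we construct a random vector $S\in\mathbb R^d$ such that
$$\mathbb E_0S=0,\qquad\mathbb E_0|S|^2\lesssim n^2d,\qquad\mathbb E_0[\hat J_lS_l]\gtrsim\eta k\quad\text{for all }l\le d.\tag{7}$$
Summing over $l$ and applying Cauchy–Schwarz then gives the required bound,
$$\mathbb V[\hat J]\gtrsim\frac{d\,\eta^2k^2}{n^2}\asymp\frac DN\,\nu(\delta).$$

Let $\mathbf U$ be the matrix whose columns are $u(a_t)$ for the inner actions. By (A4), $\mathbb E_0\|\mathbf U\|_{\rm op}^2\lesssim d$.

### B.8 Proof of Proposition 5.4

Let $f,f'$ be measurable functions bounded by $1$, and take $(r_{\rm in},r_{\rm out})=(sf,s'f')$. By (5) and (6), coordinate $l$ of $\mathbb E\hat J-J_N$ is a polynomial of degree at most $n$ in each of $s$ and $s'$. It is bounded by $\delta$ on $[-1,1]^2$.

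Let $\mathcal B_l(f,f')$ be its coefficient of $ss'$. Bernstein's inequality states that $|P'(0)|\le n\sup_{[-1,1]}|P|$ for a polynomial $P$ of degree at most $n$. Applying it twice gives $|\mathcal B_l(f,f')|\le n^2\delta$.

Expanding the sine in its Taylor series gives
$$K(a,a')=\sum_{E\subseteq[d]}\hat K_E\,x_E(a)\,x_E(a'),\qquad x_E=\prod_{l\in E}x_l,\qquad\sum_E|\hat K_E|\le e^k .$$
Define
$$S=\sum_{j\ \rm outer}\xi_j\sum_{t\ \rm inner}\xi_t\,K(a_t,a_j)\,u(a_t).$$
By (5), (6) and (∗),
$$\sum_E\hat K_E\,\mathcal B_l(u_lx_E,x_E)=\mathbb E_0[\hat J_lS_l]-\gamma N\,\mathbb E_0\Gamma .$$

The left side has absolute value at most $n^2e^k\delta\le n^2e^{-k}\lesssim1$, because $k\ge\sqrt N$. Lemma B.2 gives $N\,\mathbb E_0\Gamma\gtrsim\eta k$, which dominates this error when $\nu(\delta)$ is large enough. This is the third condition in (7).

The terms of $S$ indexed by $j$ are centered and orthogonal. Each has squared norm at most $n\|\mathbf U\|_{\rm op}^2$. This gives the first two conditions. ∎

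### B.9 Proof of Proposition 4.2

Now $r_{\rm in}=r_{\rm out}=r$, so outer rollouts also carry information about inner returns. The bilinear test of B.8 is no longer available, and we use a test that involves all degrees.

Restrict to functions $r$ that depend on $a$ only through $(u(a),x(a))$. By (5) and (6), $\mathbb E\hat J$ and $J_N$ are polynomials in the $4^d$ values of $r$. They agree on a cube, so they are equal as polynomials.

Let $\lambda^2=c_0/n$, where $c_0\in(0,1]$ is a small universal constant fixed below. For $l\le d$, define a linear functional on these polynomials by
$$\mathcal L_l\big[r(a_1)\cdots r(a_m)\big]=\frac1\lambda\sum_{j=1}^mu_l(a_j)\operatorname{Im}\prod_{t\ne j}\big(\mathrm i\lambda K(a_t,a_j)\big),\qquad\mathcal L_l[1]=0 .$$
The right side is symmetric in $a_1,\dots,a_m$ and depends only on their sign patterns, so $\mathcal L_l$ is well defined. Expanding the product shows that
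$$\mathcal L_l\prod_t\big(1+\xi_tr(a_t)\big)=\frac1\lambda\sum_j\xi_ju_l(a_j)\operatorname{Im}\Pi_j,\qquad\Pi_j=\prod_{t\ne j}\big(1+\mathrm i\lambda\xi_tK(a_t,a_j)\big).\tag{8}$$
Any product of at most $2n$ factors of this form has modulus at most $(1+\lambda^2)^n\le e$.

Let $S=\lambda^{-1}\sum_j\xi_ju(a_j)\operatorname{Im}\Pi_j$, where the indices run over all $2n$ rollouts of the estimate. By (5), (8) and unbiasedness,
$$\mathbb E_0[\hat J_lS_l]=\mathcal L_l[J_{N,l}].$$
Applying (5) with $1$ in place of $\hat J$ gives $\mathbb E_0S=0$.

**Value of the functional.** Introduce an independent sign $\xi_0$, and write (6) as $\mathbb E_0[\xi_0\prod_{t=0}^N(1+\xi_tr(A_t))]$. Apply (8) to $A_0,\dots,A_N$ and use exchangeability:
$$\mathcal L_l[F_N(\theta)]=\frac1\lambda\mathbb E_0\big[u_l(A_0)\operatorname{Im}\Pi_0\big]+N\,\mathbb E_0\big[u_l(A_1)\,\xi_1K(A_0,A_1)\,P\big],$$
where $P=\operatorname{Re}\prod_{t=2}^N(1+\mathrm i\lambda\xi_tK(A_t,A_1))$.

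The variable $P$ does not depend on $\xi_1$. Differentiating in $\theta_l$ with (∗) gives
$$\mathcal L_l[J_{N,l}]\ge\gamma\big(N\,\mathbb E_0[\Gamma P]-e/\lambda\big).$$
The signs $\xi_2,\dots,\xi_N$ are independent of $A_1,\dots,A_N$. Hence $\mathbb E_0(P-1)^2\le(1+\lambda^2)^N-1\le c_0$. By Lemma B.2, we can fix $c_0$ so small that
$$\mathbb E_0[\Gamma P]\ge\mathbb E_0\Gamma-\sqrt{c_0}\,\|\Gamma\|_2\gtrsim\epsilon k .$$
With this choice $e/\lambda\lesssim\sqrt N$, whereas $N\epsilon k=\eta k=\frac12\sqrt{N\nu(0)}$. For $\nu(0)$ large enough, we obtain $\mathcal L_l[J_{N,l}]\gtrsim\eta k$.

**Second moment of $S$.** The terms with $j$ inner sum to a vector of squared norm at most $\lambda^{-2}e^2n\|\mathbf U\|_{\rm op}^2$. This has mean $\lesssim n^2d$.

For the terms with $j$ outer, condition on the inner data and the outer actions. The outer returns are then independent fair signs. Expanding in these signs,
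$$\sum_{j\ \rm outer}\xi_ju(a_j)\Pi_j=\sum_{\emptyset\ne E\subseteq\rm outer}v_E\prod_{t\in E}\xi_t,\qquad|v_E|\le e\,|E|\,\lambda^{|E|-1}\sqrt d .$$
By orthogonality, its second moment is at most
$$e^2d\sum_{m\ge1}\binom nmm^2\lambda^{2m-2}\le e^2dn\sum_{m\ge1}\frac{m^2}{m!}\lesssim dn .$$
Multiplying by $\lambda^{-2}$ again gives $O(n^2d)$. This proves (7). ∎

### B.10 Proof of Theorem 3.2

**Upper bound in (c).** For $\delta=0$, use Proposition 4.1. For $\delta>0$, take $k=\lceil4\sqrt N+C\log(1/\delta)\rceil$, with $C$ large enough that the bias bound in Proposition 5.2 is at most $\delta$. Then
$$\eta^2k^2/N\lesssim1+\eta^2\log^2(1/\delta)/N .$$
If the hypotheses of Proposition 5.2 hold, take the better of FSF and the unbiased estimate of Proposition 4.1. Otherwise the unbiased estimate suffices, because one of the following holds.

- $N>D$. Then $\nu(0)\le1$.
- $\eta^4D>N^3$. Then $\nu(0)\le N=\kappa$.
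- $k>1/\epsilon$. Then $\nu(0)\le N<\eta^2k^2/N$, so $\nu(0)\lesssim1+\nu(\delta)$.

**Upper bounds in (a) and (b).** Use $\mathsf V\le\mathsf V_{\rm gen}$. In (a) we have $\kappa\le\nu(0)$, and in (b) we have $\nu(\delta)\lesssim1$.

**Lower bounds.** Proposition 5.3 with $n=6N$ gives
$$\mathsf V_{\rm gen}(\delta)\ge\mathsf V(\delta)\gtrsim\frac DN(1+\kappa)\qquad\text{for all }\delta\le\delta_0 .$$
This proves (b). It also proves (a) and (c) when $\nu(0)$, respectively $\nu(\delta)$, is below a universal constant. Above that constant, apply Propositions 4.2 and 5.4. ∎

### B.11 Proof of Corollary 7.1

**Smoothness.** Fix a unit vector $e$. Let $X_i=\langle e,z_i\rangle$ and $\varpi=1-\eta\bar R$. Differentiating twice under the integral,
$$\partial_e^2F_N=\mathbb E\Big[V(\theta_N')\Big(\sum_i(X_i^2-1)+\sum_{i\ne j}X_iX_j\Big)+2\varpi\,\partial_eV(\theta_N')\sum_iX_i+\varpi^2\partial_e^2V(\theta_N')\Big].$$
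This is $O(N)$ in absolute value.

For a second bound, consider each summand indexed by $i$. From the factor multiplying $X_i^2-1$ or $X_i$, subtract its value at $\beta_i=0$. This does not change the expectation. Lemma B.1 then bounds the two single sums by $O(\sqrt\rho)$.

The double sum equals
$$(N-1)\,\mathbb E\big[X_1\big(G(y'+\beta_1z_1)-G(y')\big)\big],\qquad G=\langle e,T\rangle,\quad y'=\theta+\sum_{i\ge3}\beta_iz_i .$$
By (3) and Lemma B.1, this is $O(\rho)$. The last term of $\partial_e^2F_N$ is $O(1)$. So $\nabla F$ is $L$-Lipschitz for some $L\asymp\min\{N,\rho\}\asymp1+\kappa$.

**Ascent.** By (1), (A1) and (3), $|J_N|^2\lesssim\min\{N,\rho\}$. Including the randomness of the task, the estimate therefore has variance at most some $\sigma^2\asymp(1+\kappa)(1+D/N)$. For $\alpha\le1/L$, smoothness gives
$$\mathbb EF(\theta_{t+1})\ge\mathbb EF(\theta_t)+\frac\alpha2\,\mathbb E|\nabla F(\theta_t)|^2-\frac\alpha2\,\delta^2-\frac{L\alpha^2\sigma^2}2 .$$
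Since $|F|\le1$, summing over $t$ yields
$$\min_{t\le T}\mathbb E|\nabla F(\theta_t)|^2\le\frac4{\alpha T}+L\alpha\sigma^2+\delta^2 .$$
Take $\alpha=\min\{1/L,\ \zeta^2/(2L\sigma^2)\}$ and $T=\lceil8/(\alpha\zeta^2)\rceil$. ∎
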